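# Finite-sample optimality of scenario solutions for 0-1 stochastic programs with log-concave objective values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scenario decomposition uses solutions of single-scenario problems as candidates for a sample average problem with $N$ iid scenarios. Ahmed showed that the probability of missing the optimum decays exponentially when the objective values are jointly normal with a nonnegative, strictly diagonally dominant covariance matrix. For jointly normal values with arbitrary means and covariance, we determine this probability within $O(\ln N/\sqrt N)$, uniformly over all problems, and show that this order is best possible. We also bound it by $(1-p)^{N-1}$, where $p$ is the least probability that a given solution minimizes the centered objective. Both estimates extend to jointly log-concave values, with error terms depending on the rank of the covariance. They give asymptotically exact worst-case sample sizes for Ahmed's class and for linear random costs with independent log-concave coefficients.

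## 1 Introduction

Let $X\subseteq\{0,1\}^n$ have $m\ge2$ elements, and consider the stochastic program $\min\{\mathbb E[f(x,\boldsymbol\xi)]:x\in X\}$. An iid sample $\xi^1,\dots,\xi^N$ defines a sample average problem and $N$ scenario problems,

$$(SAA_N):\ \min_{x\in X}\frac1N\sum_{i=1}^Nf(x,\xi^i),\qquad (P_i):\ \min_{x\in X}f(x,\xi^i).$$

Let $F$ be the event that no optimal solution of $(SAA_N)$ is optimal for any $(P_i)$. We study the *failure probability* $q_N=\Pr[F]$, which is determined by the law of the vector $W=(f(x,\boldsymbol\xi))_{x\in X}$.

Carøe and Schultz [6] obtain candidate solutions by averaging scenario solutions within branch and bound. Ahmed [1] instead evaluates the scenario solutions themselves, cuts them off, and repeats. With zero dual multipliers and no ties, $q_N$ is the probability that his first iteration misses the optimum. His main probabilistic result [1, Proposition 2] assumes that $W$ is normal with a nonnegative, strictly diagonally dominant covariance matrix. It states that $q_N\to0$ exponentially fast, by way of the estimate

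$$q_N\le\bigl(1-\Phi(-\sqrt2\epsilon/\delta)^m\bigr)^N+m\,e^{-N\epsilon^2/(4\sigma_{\max}^2)}.\tag{1}$$

Here $\Phi$ is the standard normal cdf, $\epsilon>0$ is a small parameter, and $\delta,\sigma_{\max}$ depend on the covariance. He notes that the asymptotic conclusion extends to certain other laws with densities, and that (1) gives no useful sample sizes.

The algorithm was later extended to risk-averse problems by Deng et al. [8] and strengthened through scenario grouping by Ryan et al. [15]. Dey et al. [9] bound the size of branch-and-price trees on random packing instances. Kleywegt et al. [12] estimate the probability that $(SAA_N)$ solves the true problem. These works address other quantities, and we know of no improvement of (1).

In this paper we describe $q_N$ through two parameters. Let $\pi_x$ be the probability that $x$ solves $(P_1)$, a solution-level analogue of the persistence of Bertsimas et al. [4]. Let $\hat x$ be the lexicographically first optimal solution of $(SAA_N)$, and put

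$$\hat\pi=\pi_{\hat x},\qquad \tilde q_N=\mathbb E[(1-\hat\pi)^N],\qquad p=\min_{x\in X}\Pr[W_x-\mathbb EW_x\le W_{x'}-\mathbb EW_{x'}\ \ \forall x'\in X].$$

Thus $\tilde q_N$ is the probability of missing $\hat x$ when the scenario problems come from a second, independent sample. The number $p$ does not depend on the means, so it involves no optimality gap. We prove the following for $N\ge2$, with absolute constants $C,c>0$.

- If $W$ is normal, with any means and any covariance, then
$$q_N\le(1-p)^{N-1},\qquad |q_N-\tilde q_N|\le C\,\frac{\ln N}{\sqrt N}.$$
- If $W$ is log-concave with covariance of rank $d\ge1$, then for every $\epsilon\in(0,1)$,
$$q_N\le e^{-(1-\epsilon)Np}+e^{2d-c\epsilon^3N/d^2},\qquad |q_N-\tilde q_N|\le Cd\sqrt{\frac{d+\ln N}N}.$$
- The order $\ln N/\sqrt N$ is optimal over normal instances. For log-concave $W$ with $p>0$, the best exponential rate valid for all choices of the means is $(1+o(1))p$ as $d^2p\to0$.

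Section 2 gives a conditioning scheme that compares $q_N$ with $\tilde q_N$. Section 3 proves the main estimates. Section 4 derives worst-case sample sizes for four problem classes and proves the tightness claims.

## 2 A Conditioning Scheme

A random vector is *log-concave* if it has a log-concave density on the affine hull of its support. This includes all normal vectors, singular or not. The class is closed under affine maps and independent sums (see [13]). Throughout, $W$ is log-concave with covariance of rank $d\ge1$; if $d=0$ then $q_N=0$. We can write

$$W_x=\mu_x+a_x^\top Z,$$

where $Z$ has a log-concave density on $\mathbb R^d$, mean zero and identity covariance. Let $P$ be the law of $Z$, and let $Z_1,\dots,Z_N$ correspond to the sample. Put $Y_k=Z_1+\dots+Z_k$ and $\bar Z=Y_N/N$. The Euclidean norm is written $|\cdot|$. Define

$$D_x=\{z:\mu_x+a_x^\top z\le\mu_{x'}+a_{x'}^\top z\ \ \forall x'\},\qquad K_x=\{z:a_x^\top z\le a_{x'}^\top z\ \ \forall x'\}.$$

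Then $\pi_x=P(D_x)$ and $p=\min_xP(K_x)$. Since $\bar Z\in D_{\hat x}$, adding the defining inequalities gives

$$\bar Z+K_{\hat x}\subseteq D_{\hat x}.\tag{2}$$

Merging solutions with identical $(\mu_x,a_x)$ changes none of $q_N,\hat\pi,p$. In Sections 2 and 3 we therefore assume these pairs are distinct. The polyhedra $D_x$ then overlap in null sets, and almost surely $F=\{Z_i\notin D_{\hat x}\ \forall i\}$. We call $i$ a *hit* if $Z_i\in D_{\hat x}$.

The vector $\bar Z$ has a density and lies in the convex set where the density of $Z$ is positive. Its law is thus absolutely continuous with respect to $P$, so $\hat\pi>0$ almost surely. Hence

$$q_N\le\sum_{x:\ \pi_x>0}(1-\pi_x)^N.$$

Exponential convergence for a fixed log-concave instance therefore needs no condition on the covariance. This sum, however, is dominated by the least likely solutions. Accurate estimates must account for the dependence between $\hat x$ and the sample.

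To do so we reveal $Y_N$ first, which fixes $\hat x$, and then reveal $Z_N,Z_{N-1},\dots$ in turn. Put

$$\mathcal F_k=\sigma(Y_k,Z_{k+1},\dots,Z_N),\qquad \psi_{k,x}=\Pr[Z_k\in D_x\mid Y_k],\qquad \psi_k=\psi_{k,\hat x}.$$

We have $\mathcal F_N\subseteq\mathcal F_{N-1}\subseteq\cdots$, and $\hat x$ is $\mathcal F_N$-measurable. Independence gives $\psi_k=\Pr[k\text{ is a hit}\mid\mathcal F_k]$.

**Lemma 1** *Let $1\le\ell\le N/2$ be an integer, let $\epsilon_k\in[0,1/2]$ for $\ell<k\le N$, and let $A\in\mathcal F_N$. Let $\delta$ be the probability that $A$ occurs and $|\psi_k-\hat\pi|>\epsilon_k\hat\pi$ for some $k>\ell$. Then*

$$\Pr[F\cap A]\le\mathbb E\Bigl[1_A\exp\Bigl(-\hat\pi\sum_{k>\ell}(1-\epsilon_k)\Bigr)\Bigr]+\delta,\tag{3}$$

$$\bigl|\Pr[F\cap A]-\mathbb E[1_A(1-\hat\pi)^N]\bigr|\le\delta+\frac\ell N+\frac4N\sum_{k>\ell}\epsilon_k.\tag{4}$$

*Proof:* Let $H_k$ be the event that $A$ occurs and no $j>k$ is a hit. Let $G_k$ be the event that $|\psi_j-\hat\pi|\le\epsilon_j\hat\pi$ for all $j>k$. Both $H_k$ and $G_{k-1}$ belong to $\mathcal F_k$. Put $b_k=\Pr[H_k\cap G_k\mid\mathcal F_N]$ and $\pi_k^\pm=\min\{1,(1\pm\epsilon_k)\hat\pi\}$. For $k>\ell$, conditioning on $\mathcal F_k$ gives

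$$(1-\pi_k^+)b_k-\Pr[A\cap(G_k\setminus G_{k-1})\mid\mathcal F_N]\le b_{k-1}\le(1-\pi_k^-)b_k.$$

Iterating from $b_N=1_A$ and using $\Pr[A\setminus G_\ell]=\delta$, we obtain

$$\mathbb E\Bigl[1_A\prod_{k>\ell}(1-\pi_k^+)\Bigr]-\delta\le\Pr[H_\ell]\le\mathbb E\Bigl[1_A\prod_{k>\ell}(1-\pi_k^-)\Bigr]+\delta.$$

Since $F\cap A=H_0\subseteq H_\ell$, this proves (3).

Let $M=N-\ell$. All factors above lie in $[0,1-\hat\pi/2]$, and $Mt(1-t)^{M-1}\le1$ on $[0,1]$. Replacing the factors one at a time shows that each product differs from $(1-\hat\pi)^M$ by at most

$$\hat\pi(1-\hat\pi/2)^{M-1}\sum_{k>\ell}\epsilon_k\le\frac4N\sum_{k>\ell}\epsilon_k.$$

Both $A$ and $\hat x$ are invariant under permutations of the sample. Given $A$ and at least one hit, a uniformly selected hit is therefore uniform on $\{1,\dots,N\}$. It follows that $0\le\Pr[H_\ell]-\Pr[H_0]\le\ell/N$. Finally, the arithmetic-geometric mean inequality gives $0\le t^M-t^N\le\ell/N$ on $[0,1]$. These last two errors enter with opposite signs, which proves (4). □

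## 3 Optimality of scenario solutions

We now show that $\psi_k$ is close to $\hat\pi$ in relative terms, and that hit probabilities are not much smaller than $p$. In the normal case the estimates do not depend on the dimension.

### 3.1 Normal objective values

We use two classical inequalities.

The *geometric Brascamp–Lieb inequality* (see [3]) concerns linear maps $B_i$ from a Euclidean space $E$ to $\mathbb R^d$. If $B_iB_i^\top=I_d$ and $\gamma\sum_iB_i^\top B_i=I_E$, then for nonnegative integrable $h_i$,

$$\int_E\prod_ih_i(B_iz)^\gamma\,dz\le\prod_i\Bigl(\int h_i\Bigr)^\gamma.$$

For independent standard normal vectors $U,V$ in $\mathbb R^d$ and $s\in[0,1]$, let $T_sh(U)=\mathbb E[h(sU+\sqrt{1-s^2}\,V)\mid U]$. Then $T_sT_t=T_{st}$, and $\|T_sh\|_2\le s\|h\|_2$ if $h$ has mean zero. Norms here refer to the standard normal law. *Nelson's inequality* [14] states that

$$\|T_sh\|_b\le\|h\|_a\qquad\text{if }1<a\le b\text{ and }s^2\le\frac{a-1}{b-1}.\tag{5}$$

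The next lemma is a special case of the Gaussian Hölder inequality of Chen et al. [7]. We include the short derivation.

**Lemma 2** *Let $Z$ be standard normal, $N\ge2$, and $R_i=Z_i-\bar Z$. For every Borel set $S$, $\Pr[R_i\notin S\ \forall i]\le\Pr[R_1\notin S]^{N-1}$.*

*Proof:* The vector $(R_1,\dots,R_N)$ is standard normal on $E=\{z\in(\mathbb R^d)^N:\sum_iz_i=0\}$. With $\gamma=1-1/N$, the maps $B_iz=z_i/\sqrt\gamma$ satisfy the conditions above. Take $h_i(w)=\varphi_d(w)1\{\sqrt\gamma\,w\notin S\}$, where $\varphi_d$ is the standard normal density. The product $\prod_i\varphi_d(B_iz)^\gamma$ is the standard normal density on $E$, while $\int h_i=\Pr[R_1\notin S]$ and $\gamma N=N-1$. □

**Proposition 1** *There is an absolute constant $C$ such that, for every normal $W$ and every $N\ge2$,*

$$\text{(a)}\quad q_N\le\mathbb E[(1-\psi_N)^{N-1}]\le(1-p)^{N-1},\qquad\qquad\text{(b)}\quad|q_N-\tilde q_N|\le C\,\frac{\ln N}{\sqrt N}.$$

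*Proof:* (a) The vector of residuals $R_i$ is independent of $\bar Z$. Condition on $\bar Z$ and apply Lemma 2 with $S=D_{\hat x}-\bar Z$ to get the first inequality. By (2), $S$ contains the cone $K_{\hat x}$. Since $R_N$ is distributed as a positive multiple of $Z$, we get $\psi_N\ge P(K_{\hat x})\ge p$.

(b) Put $\lambda=\ln N$ and $\ell=\lceil4e^{12}\lambda^2\rceil$. If $\ell>N/2$, then $\lambda/\sqrt N$ is bounded below by an absolute constant and the claim is trivial. So assume $\ell\le N/2$, which implies $\lambda>1$. Call $x$ *heavy* if $\pi_x\ge N^{-2}$ and *light* otherwise. There are at most $N^2$ heavy solutions. Let $A$ be the event that $\hat x$ is heavy.

The standard normal vectors $Z_k$ and $Y_k/\sqrt k$ have cross-covariance $k^{-1/2}I_d$, so

$$\psi_{k,x}=(T_{1/\sqrt k}1_{D_x})(Y_k/\sqrt k).$$

For $k>\ell$ write $T_{1/\sqrt k}=T_\sigma T_\tau T_\sigma$, with $\sigma=\lambda^{-1/2}$ and $\tau=\lambda/\sqrt k$. For heavy $x$, two uses of (5) give

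$$\|\psi_{k,x}-\pi_x\|_{1+\lambda}\le\|T_\tau(T_\sigma1_{D_x}-\pi_x)\|_2\le\tau\|T_\sigma1_{D_x}\|_2\le\tau\pi_x^{1/(1+\sigma^2)}\le e^2\tau\pi_x.$$

Put $\epsilon_k=e^6\lambda/\sqrt k\le1/2$. Markov's inequality gives

$$\Pr[|\psi_{k,x}-\pi_x|>\epsilon_k\pi_x]\le e^{-4(1+\lambda)}\le N^{-4}.$$

Summing over $k$ and heavy $x$ shows that $\delta\le1/N$ in Lemma 1. By (4),

$$\bigl|\Pr[F\cap A]-\mathbb E[1_A(1-\hat\pi)^N]\bigr|\le\frac{1+\ell}N+\frac{8e^6\lambda}{\sqrt N}=O\Bigl(\frac\lambda{\sqrt N}\Bigr).$$

For light solutions we use an agreement estimate of the kind found in Bogdanov and Mossel [5]. Let $s=N^{-1/2}$ and $\nu_x=\Pr[\bar Z\in D_x]$. Hölder's inequality and (5), with $a=1+s$ and $b=1+1/s$, give $\Pr[Z_1\in D_x,\ \bar Z\in D_x]\le(\pi_x\nu_x)^{1/(1+s)}$. Therefore

$$\Pr[A^c\setminus F]\le N\sum_{x\text{ light}}(\pi_x\nu_x)^{\frac1{1+s}}\le N^{1-2\frac{1-s}{1+s}}\sum_x\pi_x^{\frac s{1+s}}\nu_x^{\frac1{1+s}}\le N^{-1+4s}\le\frac{20}N,$$

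since the last sum is at most $1$ by Hölder's inequality. Also $(1-\hat\pi)^N\ge1-1/N$ on $A^c$. Thus $\Pr[F\cap A^c]$ and $\mathbb E[1_{A^c}(1-\hat\pi)^N]$ both lie between $\Pr[A^c]-20/N$ and $\Pr[A^c]$. Adding the contributions of $A$ and $A^c$ proves (b). □

### 3.2 Log-concave objective values

Without normality, the residuals need not be independent of $\bar Z$, and (5) is unavailable. We show instead that the density of $Y_k$ varies slowly near the origin.

Two one-dimensional facts are needed. A real log-concave variable of variance $1$ has density at most $1$ [13]. A symmetric real log-concave variable $V$ of variance $2$ satisfies $\mathbb EV^{2j}\le(2j)!$ for all integers $j\ge1$; this is the moment inequality of [2] applied to $|V|$.

Let $\theta$ be a unit vector. The first fact gives $\Pr[|\theta^\top Z-a|\le t]\le2t$. Hence, for every real $a$ and every event $B$,

$$\mathbb E[|\theta^\top Z-a|\,1_B]\ge\Pr[B]^2/4.\tag{6}$$

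Apply the second fact to $\theta^\top(Z_1-Z_2)$. With Jensen's inequality it gives

$$\mathbb E(\theta^\top Z)^4\le24,\qquad 1\le\mathbb Ee^{t\theta^\top Z}\le\frac1{1-t^2}\le e^{2t^2}\quad(|t|\le1/2).\tag{7}$$

It follows that, for $0<r\le4$,

$$\Pr[\,|Y_k|>kr\text{ for some }k\in\{j,\dots,N\}\,]\le e^{2d-jr^2/32}.\tag{8}$$

Indeed, $Y_k/k$ is a reverse martingale, so Doob's inequality and (7) give

$$\Pr\Bigl[\max_{j\le k\le N}\theta^\top Y_k/k\ge r/2\Bigr]\le e^{-jr^2/16}\,\mathbb Ee^{(r/8)\theta^\top Y_j}\le e^{-jr^2/32}.$$

A union bound over a $1/2$-net of the unit sphere, of size at most $5^d$, proves (8).

Let $\rho_k$ be the upper semicontinuous density of $Y_k$ and $M_k$ its maximum. The function $u_k=\ln(M_k/\rho_k)$ is convex and nonnegative. Write $\rho=\rho_1$ and $u=u_1$. Estimates like the following are standard for a single log-concave density [11, 13]; we need the dependence on $k$.

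**Lemma 3** *(a) If $|y|\le k/4$, then $u_k(y)\le2d+32|y|^2/k$. (b) For all $z$, $u(z)\ge|z|/2-2d$.*

*Proof:* (a) The set $\{\mathbb E[h(Z)Z]:|h|\le1,\ \mathbb Eh(Z)=0\}$ is convex, and it is compact by weak\* compactness. Take $h(z)=\operatorname{sign}(\theta^\top z-a)$, with $a$ the median of $\theta^\top Z$. By (6), the support function of the set is at least $1/4$ in every unit direction. So the set contains the centered ball of radius $1/4$.

Put $t=y/k$. There is then an $h$ with $|h|\le4|t|\le1$ such that $dQ=(1+h)\,dP$ is a probability law with mean $t$. Its relative entropy satisfies $\mathrm{KL}(Q\|P)\le\mathbb Eh(Z)^2\le16|t|^2$. If $y_0$ maximizes $\rho_k$, log-concavity gives

$$\mathbb Ee^{u_k(Y_k)/2}=\int\sqrt{M_k\rho_k(w)}\,dw\le\int\rho_k\Bigl(\frac{y_0+w}2\Bigr)dw=2^d.$$

Jensen's inequality and the Gibbs variational inequality now yield

$$u_k(y)\le\mathbb E_{Q^{\otimes k}}u_k(Y_k)\le2k\,\mathrm{KL}(Q\|P)+2\ln\mathbb Ee^{u_k(Y_k)/2}\le32k|t|^2+2d.$$

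(b) Let $z\ne0$ and $\theta=z/|z|$. For every $w$ we have $\rho((z+w)/2)\ge\sqrt{\rho(z)\rho(w)}\ge e^{-u(z)/2}\rho(w)$. By (7),

$$\frac43\ge\mathbb Ee^{\theta^\top Z/2}=2^{-d}\int e^{\theta^\top(z+w)/4}\rho\Bigl(\frac{z+w}2\Bigr)dw\ge2^{-d}e^{|z|/4-u(z)/2}.$$

Take logarithms and use $2d\ln2+2\ln(4/3)\le2d$. □

**Lemma 4** *(a) If a closed convex set $D$ contains a point $w$ with $|w|\le1/4$, then $\mathbb E[e^{|Z|/4}1_D(Z)]\le e^{4d}P(D)$. (b) If $K$ is a closed cone and $|w|\le1/8$, then $P(w+K)\ge e^{-24d|w|}P(K)$.*

*Proof:* By Lemma 3(a), $u\le4d$ on the centered ball of radius $1/4$.

(a) Where $\rho(z)>0$, Lemma 3(b) gives

$$\rho\Bigl(\frac{w+z}2\Bigr)\ge\rho(z)e^{(u(z)-u(w))/2}\ge\rho(z)e^{|z|/4-3d}.$$

The integral of the left side over $z\in D$ is $2^dP((w+D)/2)\le2^dP(D)$, and the claim follows.

(b) Let $w\ne0$ and $s=4|w|\le1/2$. Then $\rho(w+(1-s)z)\ge\rho(w/s)^s\rho(z)^{1-s}\ge e^{-4ds}\rho(z)$. Integration over $z\in K$ gives $P(w+K)\ge(1-s)^de^{-4ds}P(K)\ge e^{-6ds}P(K)$. □

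**Lemma 5** *Let $C_0=20000$, $0<r\le1/(C_0d)$ and $2d/r^2\le k\le N$. Almost surely on the event $\{|Y_k|\le kr,\ |\bar Z|\le1/4\}$,*
$$|\psi_k-\hat\pi|\le C_0dr\,\hat\pi.$$

*Proof:* Put $j=k-1\ge k/2$, so that $jr^2\ge d$. Fix a value $y$ of $Y_k$ with $|y|\le kr\le2jr$. For $|z|\le2jr$, Lemma 3(a) gives

$$0\le u_j(y-z)\le2d+512jr^2\le514jr^2.$$

The function $v(z)=u_j(y-z)-u_j(y)$ is convex and vanishes at $0$. With $L=257r$, convexity gives $v(z)\le L|z|$ for $|z|\le2jr$. It also gives $v(z)\ge-v(-sz)/s\ge-L|z|$ for every $z$, on taking $s>0$ small. If $|z|>2jr$, then $L|z|>1$. Consequently,

$$1-L|z|\le e^{-v(z)}\le e^{L|z|}\qquad\text{for all }z.$$

Put $\beta=16dL=4112dr<1/4$. Let $D$ be as in Lemma 4(a), with $P(D)>0$. By that lemma and Jensen's inequality,

$$\mathbb E[\,|Z|\mid Z\in D]\le16d,\qquad \mathbb E[e^{L|Z|}\mid Z\in D]\le e^\beta.$$

Hence

$$1-\beta\le\mathbb E[e^{-v(Z)}\mid Z\in D]\le(1-\beta)^{-1}.\tag{9}$$

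Given $Y_k=y$, the density of $Z_k$ is proportional to $\rho(z)\rho_j(y-z)$, and so to $\rho(z)e^{-v(z)}$. For $\pi_x>0$ this means

$$\frac{\psi_{k,x}}{\pi_x}=\frac{\mathbb E[e^{-v(Z)}\mid Z\in D_x]}{\mathbb Ee^{-v(Z)}}.$$

Inequality (9) applies to $\mathbb R^d$, and to $D_{\hat x}$ because that set contains $\bar Z$. Thus $\psi_k/\hat\pi$ lies in $[(1-\beta)^2,(1-\beta)^{-2}]\subseteq[1-4\beta,1+4\beta]$. □

**Proposition 2** *There are absolute constants $C,c>0$ such that the following holds whenever $W$ is log-concave with covariance of rank $d\ge1$ and $N\ge2$.*

*(a) For $\epsilon\in(0,1)$ and $\Delta=\exp(2d-c\epsilon^3N/d^2)$,*
$$q_N\le\min\bigl\{\mathbb Ee^{-(1-\epsilon)N\hat\pi},\ e^{-(1-\epsilon)Np}\bigr\}+\Delta.$$

*(b) $|q_N-\tilde q_N|\le Cd\sqrt{(d+\ln N)/N}$.*

*Proof:* (a) Take $c=10^{-12}$, $r=\epsilon/(4C_0d)$ and $\ell=\lceil\epsilon N/4\rceil$. Then $\ell r^2/32\ge c\epsilon^3N/d^2$. We may assume $\Delta<1$. This implies $\ell r^2>64d$ and $\epsilon N\ge4$, and hence $\ell\le\epsilon N/2$.

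Apply Lemma 1 with $A=\{|\bar Z|\le r\}$ and $\epsilon_k=\epsilon/4$. If $|Y_k|\le kr$ for all $k>\ell$, then $A$ occurs, and Lemma 5 gives $|\psi_k-\hat\pi|\le\epsilon_k\hat\pi$ for all $k>\ell$. By (8), therefore, $\Pr[A^c]+\delta\le\Delta$. Since $\sum_{k>\ell}(1-\epsilon_k)\ge(1-3\epsilon/4)N$, inequality (3) gives

$$q_N\le\mathbb E\bigl[1_Ae^{-(1-3\epsilon/4)N\hat\pi}\bigr]+\Delta.$$

This proves the first bound. On $A$, inclusion (2) and Lemma 4(b) give $\hat\pi\ge e^{-24dr}p\ge(1-\epsilon/4)p$, which proves the second.

(b) Put $\eta=d\sqrt{(d+\ln N)/N}$ and $\ell=\lceil256C_0^2\eta^2N\rceil$. If $\ell>N/2$, then $\eta$ is bounded below by an absolute constant and the claim is trivial. Otherwise $\eta\le1$, and for $k>\ell$ we put

$$r_k=8\sqrt{(d+\ln N)/k},\qquad\epsilon_k=C_0dr_k\le1/2.$$

By (8), $\Pr[|Y_k|>kr_k]\le N^{-2}$. If none of these events occurs, then $|\bar Z|\le r_N\le1/4$, and Lemma 5 applies to every $k>\ell$. Taking $A$ to be the whole sample space, we have $\delta\le1/N$. Now (4) gives

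$$|q_N-\tilde q_N|\le\frac{1+\ell}N+64C_0\eta=O(\eta).\qquad\square$$

A few remarks on Proposition 2 are in order. Its error terms involve $d$ but not $m$. If $f(x,\xi)=g(x)+\xi^\top x$, with $\boldsymbol\xi$ log-concave and $g$ arbitrary, then $d\le n$ even when $m=2^n$. We have $p>0$ whenever every $K_x$ has nonempty interior, as happens when $W$ has nonsingular covariance. The constants have not been optimized, and we do not claim that the dependence on $d$ is optimal. Finally, the hypothesis concerns $W$: for a nonlinear recourse function it does not follow from log-concavity of $\boldsymbol\xi$.

## 4 Sample sizes and tightness

### 4.1 Four classes of instances

For a class of instances and $\alpha\in(0,1)$, let $N_\alpha$ be the least integer such that $q_N\le\alpha$ for every instance in the class and every $N\ge N_\alpha$. Table 1 lists four classes, the first being that of [1]. In the first two, $X$ is any set of $m$ solutions and the means are arbitrary. In the last two, $X\subseteq\{0,1\}^n$ and $g$ are arbitrary.

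| Class | Assumption | $p_0$ | $N_\alpha$ |
|---|---|---|---|
| 1 | $W$ normal; covariance nonnegative and strictly diagonally dominant | $2^{1-m}$ | $(1+o(1))\,2^{m-1}\ln(1/\alpha)$ |
| 2 | $W$ normal; covariance diagonally dominant, with any signs; variances positive and within a factor $\kappa\ge1$ | $\frac14(4m)^{-\kappa}$ | $m^{\kappa+o(1)}$ |
| 3 | $f(x,\xi)=g(x)+\xi^\top x$; components of $\boldsymbol\xi$ independent and log-concave | $e^{-n}$ | $(1+o(1))\,e^n\ln(1/\alpha)$ |
| 4 | As in class 3, with each component symmetric about its mean | $2^{-n}$ | $(1+o(1))\,2^n\ln(1/\alpha)$ |

Table 1: Lower bounds $p_0$ on $p$, and worst-case sample sizes as $m\to\infty$ (classes 1, 2) or $n\to\infty$ (classes 3, 4), for fixed $\alpha$ and $\kappa$.

**Proposition 3** *In each class of Table 1, every instance has $p\ge p_0$, and $N_\alpha$ is as stated.*

*Proof:* *Bounds on $p$.* Fix $x$, and let $V=W-\mathbb EW$ have covariances $\sigma_{xx'}$.

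In class 1, the differences $V_x-V_{x'}$ are nonnegatively correlated. Slepian's inequality [16] shows that all $m-1$ of them are nonpositive with probability at least $2^{1-m}$. This is Ahmed's Lemma 1 [1] with $\epsilon=0$.

In class 2, write $V_{x'}=\beta_{x'}V_x+U_{x'}$ with $\beta_{x'}=\sigma_{xx'}/\sigma_{xx}$. The centered normal variables $U_{x'}$ are independent of $V_x$ and have variance at most $\kappa\sigma_{xx}$. Diagonal dominance gives $\sum_{x'\ne x}|\beta_{x'}|\le1$. Choose $t>0$ with $\Phi(-t)=1/(4m)$, and condition on a value $V_x\le-t\sqrt{\kappa\sigma_{xx}}$. The probability that $V_{x'}<V_x$ is then at most

$$\Phi\bigl(-(1-|\beta_{x'}|)t\bigr)\le\Phi(-t)+|\beta_{x'}|/2,$$

by convexity of $\Phi$ on $(-\infty,0]$. These bounds sum to at most $3/4$, so $p\ge\Phi(-\sqrt\kappa\,t)/4$. For a standard normal $G$ we have $\Phi(-t)=e^{-t^2/2}\,\mathbb E[e^{-tG}1_{G>0}]$. Jensen's inequality gives

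$$\mathbb E[e^{-\sqrt\kappa\,tG}1_{G>0}]\ge\mathbb E[e^{-tG}1_{G>0}]^{\sqrt\kappa}\ge\mathbb E[e^{-tG}1_{G>0}]^{\kappa}.$$

Thus $\Phi(-\sqrt\kappa\,t)\ge\Phi(-t)^\kappa=(4m)^{-\kappa}$.

In classes 3 and 4, $x$ minimizes the centered objective if $\xi_j\le\mathbb E\boldsymbol\xi_j$ whenever $x_j=1$ and $\xi_j\ge\mathbb E\boldsymbol\xi_j$ whenever $x_j=0$. These $n$ events are independent. Each has probability at least $1/e$ by Grünbaum's inequality (see [13]), and at least $1/2$ under symmetry.

*Upper bounds on $N_\alpha$.* In classes 1 and 2, Proposition 1(a) shows that $N\ge1+\ln(1/\alpha)/p_0$ suffices. In classes 3 and 4, fix $\eta>0$ and choose $\epsilon\in(0,1)$ with $(1-\epsilon)(1+\eta)>1$. Since $d\le n$, the term $\Delta$ in Proposition 2(a) tends to zero uniformly over $N\ge(1+\eta)\ln(1/\alpha)/p_0$. Hence $q_N\le\alpha$ for all such $N$ when $n$ is large.

*Lower bounds on $N_\alpha$.* Fix $\eta\in(0,1/2)$. The instances below have no ties almost surely, so for any solution $x^0$,

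$$q_N\ge(1-\pi_{x^0})^N-\Pr[\hat x\ne x^0].\tag{10}$$

For classes 1, 3 and 4 take $N=\lfloor(1-\eta)\ln(1/\alpha)/p_0\rfloor$. It suffices to find instances with $\pi_{x^0}=(1+o(1))p_0$ and $\Pr[\hat x\ne x^0]\to0$, since the right side of (10) then tends to $\alpha^{1-\eta}>\alpha$.

For classes 3 and 4, take $X=\{0,1\}^n$, $g=0$, $x^0=0$ and $\boldsymbol\xi_j=n^{-2}+\zeta_j$. The $\zeta_j$ are iid, with $\zeta_j+1$ standard exponential in class 3 and $\zeta_j$ standard normal in class 4. Then $\pi_{x^0}$ equals $e^{-n+1/n}$ and $\Phi(n^{-2})^n$, respectively. Chebyshev's inequality gives $\Pr[\hat x\ne x^0]\le n^5/N\to0$.

For class 1, take independent normal values. Let $W_{x^0}$ have mean $0$ and variance $\tau^2$, and let the others have mean $m^{-2}$ and variance $1$. At $\tau=0$ we have $\pi_{x^0}=\Phi(m^{-2})^{m-1}$ and $\Pr[\hat x\ne x^0]\le m^5/N$. Both probabilities are continuous at $\tau=0$, so a sufficiently small $\tau=\tau(m)>0$ gives the required instance.

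For class 2, again take independent normal values. Let $W_{x^0}$ have mean $-1$ and variance $1$, and let the others have mean $0$ and variance $\kappa$. With $t=\sqrt{2\kappa(1-\eta)\ln m}$,

$$\pi_{x^0}\le\Phi(1-t)+\bigl(1-\Phi(-t/\sqrt\kappa)\bigr)^{m-1}=m^{-\kappa(1-\eta)+o(1)}.$$

For $N=\lfloor m^{\kappa(1-2\eta)}\rfloor$ we have $N\pi_{x^0}\to0$ and $\Pr[\hat x\ne x^0]\le m\,\Phi(-\sqrt{N/(1+\kappa)})\to0$. By (10), $q_N\to1$. □

Under the hypothesis of [1] we obtain, for all $N\ge2$,

$$q_N\le(1-2^{1-m})^{N-1}\le(1-2^{-m})^N,$$

which is smaller than the first term of (1) alone. Proposition 3 also shows that the exponential dependence on $m$ in that class comes from unequal variances. With equal variances, $N\ge1+16m\ln(1/\alpha)$ suffices.

All sample sizes in Table 1 are worst cases over the means. A particular instance may need far fewer scenarios. In the normal case, Proposition 1(b) shows that along any sequence of instances with $N\to\infty$, we have $q_N\to0$ if and only if $N\hat\pi\to\infty$ in probability. This holds however fast $n$ and $m$ grow.

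### 4.2 Tightness of the general estimates

The exponent $p$ is nearly optimal for each log-concave law with small $p$, and the error term of Proposition 1(b) has the right order.

**Proposition 4** *(a) Let $W$ be log-concave with $p<1/100$, and let $\gamma>p+215p^{3/2}$. The means can be changed, keeping the law of $W-\mathbb EW$ fixed, so that $q_N\ge e^{-\gamma N}$ for all large $N$.*

*(b) There are a constant $c'>0$ and a sequence of normal instances with $N\to\infty$ such that $\tilde q_N-q_N\ge c'\ln N/\sqrt N$.*

*Proof:* (a) Let $x$ attain the minimum defining $p$. Set $\mu_x=-t<0$ and all other means equal to $0$. Then $x$ is the unique minimizer for $z$ near the origin, and $D=D_x$ decreases to $K_x$ as $t\downarrow0$. Fix $t$ so that $\pi=P(D)$ satisfies $\pi<1/100$ and $\pi+215\pi^{3/2}<\gamma$.

We construct a law with mean zero that avoids $D$. Let $b=\mathbb E[Z1_D(Z)]$. By (7) and Hölder's inequality, $|b|\le24^{1/4}\pi^{3/4}$. By (6), the compact convex set $\{\mathbb E[h(Z)Z1_{D^c}(Z)]:|h|\le1\}$ contains the centered ball of radius $(1-\pi)^2/4\ge0.245$. So there is an $h$ with

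$$|h|\le\eta:=10\pi^{3/4}<0.317,\qquad\mathbb E[h(Z)Z1_{D^c}(Z)]=b.$$

Let $Q$ be the law with $dQ/dP$ proportional to $(1+h)1_{D^c}$. It has mean zero, because $\mathbb E[Z1_{D^c}(Z)]=-b$. Bounding relative entropy by the $\chi^2$ divergence gives

$$\mathrm{KL}(Q\|P)=-\ln(1-\pi)+\mathrm{KL}\bigl(Q\,\|\,P(\cdot\mid D^c)\bigr)\le\pi+\pi^2+\frac{\eta^2}{(1-\eta)^2}\le\pi+215\pi^{3/2}.$$

Choose $\gamma'$ strictly between $\mathrm{KL}(Q\|P)$ and $\gamma$. Consider the event that $x$ is the unique solution of $(SAA_N)$, no $Z_i$ lies in $D$, and $\prod_i(dQ/dP)(Z_i)\le e^{\gamma'N}$. This event is contained in $F$. By the law of large numbers, its probability under $Q^{\otimes N}$ tends to $1$. Hence $q_N\ge(1-o(1))e^{-\gamma'N}$.

(b) Take $X=\{0,1\}^n$, $f(x,\xi)=\xi^\top x$ with $\boldsymbol\xi=Z$ standard normal, and $N=2^n$. Every $\pi_x$ equals $1/N$, so $\tilde q_N=e^{-1}+O(1/N)$. Writing $\bar Z^{(j)}$ for the coordinates of $\bar Z$, we have

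$$N\psi_N=\prod_{j=1}^n2\Phi\Bigl(\frac{|\bar Z^{(j)}|}{\sqrt{1-1/N}}\Bigr)\ge1+\sum_{j=1}^n\bigl(2\Phi(|\bar Z^{(j)}|)-1\bigr)\ge1.$$

The events $|\bar Z^{(j)}|\ge0.6/\sqrt N$ are independent, and each has probability above $1/2$. So with probability at least $1/2$, at least $n/2$ of them occur. Each one that occurs contributes at least $1/(3\sqrt N)$ to the sum. With $s=n/(6\sqrt N)$, Proposition 1(a) gives

$$q_N\le\frac12\Bigl(1-\frac1N\Bigr)^{N-1}+\frac12\Bigl(1-\frac{1+s}N\Bigr)^{N-1}=\frac{1+e^{-s}}{2e}+O(1/N).$$

Thus $\tilde q_N-q_N\ge(1-o(1))\,s/(2e)$. Since $n=\log_2N$, the claim follows. □

For $p>0$ and $d^2p<c$, take $\epsilon=(d^2p/c)^{1/3}$ in Proposition 2(a). Together with Proposition 4(a), this shows that the best exponential rate valid for all means is $p\,(1+O((d^2p)^{1/3}))$. If $p=0$, every log-concave instance still converges exponentially, but no positive rate is valid for all means.
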